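# Solving random polynomial systems under convex constraints by means of a randomized Inexact-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F:\mathbb R^n\to\mathbb R^m$ consist of independent Gaussian (Kostlan) polynomials of a common degree $d\ge2$, and let $\Omega$ be a closed convex set that satisfies an explicit Gaussian small-ball condition. A Newton-type method is defined that finds a real zero of $F$ in $\Omega$ with probability tending to one as $n\to\infty$. If $m\le n-C\log n$, it uses $O(\log n)$ Jacobians and, given an oracle for the gauge of $\Omega\cap(-\Omega)$, polynomial time. For any $m\le n$ it suffices to repeat it $n^{O(\log n)}$ times. The condition holds for the cube of half-width $C/\sqrt{nd}$, which is optimal for square systems up to the value of $C$. It follows that square systems whose degree exceeds an absolute constant have positive zeros with high probability, and that one can be computed in quasi-polynomial time. An application to random complementarity problems is given.

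**Keywords.** Nonlinear systems, Inexact-Newton method, convex constraints, random polynomials, positive solutions, complementarity.

**AMS:** 65H10, 65Y20, 60G15, 90C33

## 1 Introduction

We study the constrained system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex, $F:\mathbb R^n\to\mathbb R^m$ and $m\le n$.

Andreani and Martínez [2] introduced an Inexact-Newton method for (1). In general it yields stationary points of $\|F\|^2$ on $\Omega$. For complementarity problems, they showed that sign conditions on the Jacobians make these points solutions. They also suggested that a method which exploits the structure of a system should be less exposed to nonglobal minimizers than a minimization method. We ask whether a method of this kind can be proved to reach a feasible *zero* of a typical system, with no sign condition and no starting point in a basin of attraction.

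We use the Kostlan model: the components of $F$ are independent centered Gaussian polynomials with

$$\mathbb E\,f_i(x)f_i(y)=(1+\langle x,y\rangle)^d,\qquad d\ge2. \tag{2}$$

Without constraints, this is the equal-degree case of the real version of Smale's 17th problem [17]. The complex version was solved in [3, 4, 9]. A square real system has $d^{n/2}$ real zeros on average [15], but the expected proportion of them in a set such as the positive orthant is exponentially small. Hence it is not enough to compute some zero and test its feasibility.

The closest earlier work is that of Montanari and Subag [12, 13]. In [13] a real zero is found in polynomial time for $m=n-O(\sqrt{n\log n})$ when the degrees are at most about $n^2$, and for $m=n$ when the largest degree is higher. Those results allow unequal degrees but do not treat constraints. For constrained Levenberg–Marquardt methods, local convergence is known under an error bound [8].

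Suppose that $\Omega$ does not depend on $F$ and has the origin in its interior. Let $|x|=\inf\{s>0:\pm x\in s\Omega\}$, let $\|\cdot\|$ be the Euclidean norm, and let $g$ be a standard Gaussian vector. Define

$$\chi(t)=\min\{s\ge0:\ \mathbb P(|g|\le s)\ge e^{-t}\}.$$

Our only further hypothesis on $\Omega$ is

$$S(\Omega):=\int_0^n\frac{\chi(t)}{\sqrt t}\,dt\ \le\ c_0\,n\sqrt d, \tag{3}$$

where $c_0>0$ is an absolute constant.

Under (2) and (3), we prove that (1) is solved with high probability in $O(\log n)$ iterations if $m\le n-C\log n$. For square systems, $n^{O(\log n)}$ independent runs suffice. The latter bound is polynomial in the input size if $d\ge\log n$, and only quasi-polynomial for fixed $d$.

Condition (3) holds for every polyhedron whose $M$ facets lie at distance at least $C\sqrt{\log(1+M/n)/(nd)}$ from the origin. This is a nonlinear counterpart of Spencer's discrepancy bound [18]. For square systems it gives a zero that is smallest, up to a constant factor, in all symmetric norms at once. It also gives positive zeros for all $d\ge d_0$, with $d_0$ independent of $n$.

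Two ingredients come from earlier work. Mutually orthogonal steps in a Gaussian landscape are used in [12, 13, 19]. The proximity of a Gaussian vector to a convex set of exponentially small measure is the basis of Rothvoss's algorithm [14] for the partial coloring theorem of Giannopoulos [7]. We connect the two as follows. Averaged over $F$, each Newton direction is uniformly distributed, so a small correction makes it short in the seminorm $|\cdot|$. In turn, the correction has a uniformly distributed direction relative to the Jacobian. The next Newton step can therefore absorb its effect without undoing it.

The algorithms are stated in Section 2 and analyzed in Section 3. Section 4 treats polyhedra, positive zeros and complementarity problems. The cost is discussed in Section 5, and Section 6 contains final remarks.

## 2 The Inexact-Newton Algorithm

We call $x$ an *approximate zero in $\Omega$* if the Gauss–Newton iteration $y\mapsto y-F'(y)^+F(y)$ started at $x$ stays in $\Omega$ and converges to a zero of $F$, with error at most $2^{-2^i}$ after $i$ steps. For $m=n$ this is Newton's iteration.

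Throughout, $n$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

In Sections 2 and 3 we replace $F(x)$ by $F(x/\sqrt d)$ and $\Omega$ by $\sqrt d\,\Omega$. Then (3) reads $S(\Omega)\le c_0n$, and the covariance is $\xi(\langle x,y\rangle)$, where

$$\xi(t)=(1+t/d)^d=\sum_j\xi_jt^j,\qquad \xi_0=\xi_1=1,\quad \xi_2\ge\tfrac14,\quad 0\le\xi_j\le1/j!.$$

If $c_0\le1/2$, then

$$|x|\le n\|x\|\quad\text{for all }x. \tag{4}$$

Indeed, let $b=\max_{\|x\|=1}|x|$, which we may assume positive. Some linear functional of norm $b$ is dominated by $|\cdot|$, so $1/e\le\sqrt{2/\pi}\,\chi(1)/b$. Moreover $2\chi(1)\le S(\Omega)$, because $\chi$ is nonincreasing.

The algorithm uses a small absolute constant $\delta\le1/40$ and a large one $C_0$. They are fixed in Section 3, first $\delta$ and then $C_0$ and $c_0$. Put $q=1-10^{-6}$ and $\theta_k=q^k$. Let $T=O(\log n)$ be the first index with $\theta_T\le n^{-62}$, and let $\kappa=\lceil C_0\log n\rceil\ge8T$. Define $w_0=1$ and $w_{k+1}=(1+\theta_k)w_k$, and let $t_k\ge0$ solve $\xi'(t_k)=w_k$. Finally, set

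$$\sigma_k^2=t_{k+1}-t_k,\qquad \ell_k=\kappa+n\theta_k,\qquad \lambda_k=1000\,w_k\theta_k\ell_k,\qquad \rho_k=6\delta\sigma_k\sqrt{\ell_k/n}.$$

We have $w_k\le W:=\exp(10^6)$ and $\xi''\ge1/2$ on $[0,\infty)$. Also,
$$\sigma_k^2=(d+t_k)\big[(1+\theta_k)^{1/(d-1)}-1\big],$$
where the bracket is a concave function of $\theta_k$ that vanishes at $0$. Consequently,

$$\frac{\theta_k}2\le\sigma_k^2\le2W\theta_k,\quad t_k\le\Delta^2:=2W,\quad \sigma_{k+1}^2\ge q\sigma_k^2,\quad \lambda_{k+1}\ge q^2\lambda_k,\quad \rho_k\le\frac{\sigma_k}4. \tag{5}$$

The first algorithm applies when $m\le n-\kappa$. We append independent Kostlan equations, if necessary, so that $m=n-\kappa$.

**Algorithm 2.1.**

Let $U$ be the span of the first $2T$ coordinate vectors. Set $x_0=0$ and $E_0=U^\perp$. Perform the following steps for $k=0,\dots,T-1$, and return $x_T$.

**Step 1.** *Solve the linearized system inexactly.*
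Let $F_k=F(x_k)$, let $J_k$ be the restriction of $F'(x_k)$ to $E_k$, and compute
$$y_k=-J_k^T(J_kJ_k^T+\lambda_kI)^{-1}F_k.$$

**Step 2.** *Choose a unit direction $v_k\in E_k$.*
If $k=0$, draw $v_0$ uniformly. If $k>0$ and $\|y_k\|\le\sigma_k$, draw a uniform unit vector $\omega_k\in\ker J_k$ and define
$$\sigma_kv_k=y_k+(\sigma_k^2-\|y_k\|^2)^{1/2}\omega_k.$$
In the remaining case put $v_k=y_k/\|y_k\|$.

**Step 3.** *Adapt the step to the constraints.*
If $\sqrt{\theta_k}<\kappa/n$, put $h_k=\sigma_kv_k$. Otherwise, compute a feasible point $p_k$ of the convex problem

$$\text{Minimize } |p|\quad\text{subject to}\quad p\in E_k,\quad\|p-\sigma_kv_k\|\le\rho_k, \tag{6}$$

with value within $1/n$ of the minimum. Put $h_k=\sigma_kp_k/\|p_k\|$.

**Step 4.** *Move and discard two directions.*
Write $h_k=\alpha_kv_k+\beta_ke_k$, with $e_k$ a unit vector of $E_k\cap v_k^\perp$. Set
$$x_{k+1}=x_k+h_k,\qquad E_{k+1}=E_k\cap\{v_k,e_k\}^\perp.$$

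The choices in Steps 3 and 4 follow a fixed measurable rule that depends on $k$, $E_k$, $v_k$ and $\Omega$, but not otherwise on $F$. In all cases $\|h_k\|=\sigma_k$, $\|h_k-\sigma_kv_k\|\le2\rho_k$ and $\|x_k\|^2=t_k$. The notation $F_k,J_k$ is used for $k=T$ as well, and $\dim E_k\ge n-4T\ge m+\kappa/2$ for all $k\le T$.

The second algorithm applies to any $m\le n$. Now we append equations so that $m=n$.

**Algorithm 2.2.**

Write $F=(f,\varphi)$, where $\varphi$ consists of the last $\kappa$ components. Repeat the following steps, independently, at most $n^{C\log n}$ times.

**Step 1.** *Solve the underdetermined system.*
Apply Algorithm 2.1 to $f$, obtaining $x$.

**Step 2.** *Test the complete system.*
Stop and return $x$ if

$$|x|\le\tfrac12,\qquad \|F(x)\|\le2n^{-30},\qquad \sigma_{\min}(F'(x))\ge n^{-12}. \tag{7}$$

## 3 Convergence results

Up to and including Theorem 3.7 we analyze Algorithm 2.1. An event is called *likely* if it fails with probability at most $n^Ce^{-c\kappa}$, with $c,C$ independent of $C_0$. We use the following facts, in which $g$ is a standard Gaussian vector.

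**(G1)** If $B$ is convex and symmetric, then $\mathbb P(g+a\in B)\le\mathbb P(g\in B)$ for every $a$ [1]. Hence, for a subspace $E$, the Gaussian measure of $B\cap E$ in $E$ is at least that of $B$.

**(G2)** For closed $B$, $\mathbb P(\operatorname{dist}(g,B)\ge s)\le e^{-s^2/4}/\mathbb P(g\in B)$ [11].

**(G3)** If $R\succeq0$, $\operatorname{tr}R\le b$ and $\|R\|\le2b/\kappa$, it is likely that $g^TRg$ differs from $\operatorname{tr}R$ by at most $b/10$ [10].

**(G4)** In dimensions at most $n$, it is likely that $\|g\|\le2\sqrt n$ and that a standard Gaussian matrix has norm at most $3\sqrt n$.

**(G5)** Let a matrix have $j$ independent Gaussian rows, with arbitrary means and covariances $\succeq I$, and at least $j$ columns. Then $\mathbb P(\sigma_{\min}\le\varepsilon)\le j^{3/2}\varepsilon$. Indeed, $\sigma_{\min}\le\varepsilon$ forces some row to lie within $\varepsilon\sqrt j$ of the span of the others.

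The first lemma shows that the linearization errors are independent Gaussian variables. Put

$$\mu_k^2=w_{k+1}-w_k=\theta_kw_k,\qquad \nu_k^2=\xi(t_{k+1})-\xi(t_k)-w_k\sigma_k^2.$$

Since $\xi'$ is convex on $[0,\infty)$,

$$\nu_k^2\le\sigma_k^2\mu_k^2/2. \tag{8}$$

**Lemma 3.1.** *On an enlarged probability space there are standard Gaussian $z_k\in\mathbb R^m$ and $G_k\in\mathbb R^{m\times n}$, independent of each other and of the history up to the choice of $h_k$, such that*

$$F_{k+1}=F_k+J_kh_k+\nu_kz_k \tag{9}$$

*and $F'(x_k)$ agrees on $E_k\oplus U$ with $A_k:=F'(0)+\sum_{i<k}\mu_iG_i$. The entries of $A_k$ are independent $N(0,w_k)$ variables. Moreover, $A_T|_U$ is independent of $J_T$.*

**Proof.** Let $L_k=E_k\oplus U$. The history consists of $F(x_i)$ and $F'(x_i)|_{L_i}$ for $i\le k$, the earlier $z_i,G_i$, and the random draws made so far. We claim that, given the history, the map
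$$\mathcal R_k(u)=F(x_k+u)-F(x_k)-F'(x_k)u,\qquad u\in L_k,$$
has independent centered Gaussian components with covariance
$$\xi(t_k+\langle u,u'\rangle)-\xi(t_k)-w_k\langle u,u'\rangle.$$

The homogeneous parts of a Gaussian polynomial are independent when its covariance depends only on $\langle u,u'\rangle$. This proves the claim for $k=0$.

Suppose that it holds for $k$. Since $h_k\perp L_{k+1}$, the map $u\mapsto\mathcal R_k(h_k+u)$ on $L_{k+1}$ has covariance
$$\nu_k^2+\mu_k^2\langle u,u'\rangle+\big[\xi(t_{k+1}+\langle u,u'\rangle)-\xi(t_{k+1})-w_{k+1}\langle u,u'\rangle\big].$$
Its constant part, its linear part and its remainder are therefore independent. They are, respectively, $\nu_kz_k$, $\mu_kG_k|_{L_{k+1}}$ and $\mathcal R_{k+1}$. We complete $G_k$ on $L_{k+1}^\perp$ with new independent Gaussian entries. This proves the claim and (9).

Finally, $J_T$ is a function of $F(0)$, the $z_i$, the random draws and the matrices $A_i|_{U^\perp}$. These are jointly independent of $A_T|_U$. □

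The constraints destroy the rotational symmetry of the algorithm. The next lemma identifies the symmetry that survives. Let $\mathcal G_k$ be the $\sigma$-field generated by $v_0,\dots,v_{k-1}$. The subspace $E_k$ is $\mathcal G_k$-measurable, and $h_k,e_k$ are $\mathcal G_{k+1}$-measurable.

**Lemma 3.2.** *Given $\mathcal G_k$, the vector $v_k$ is uniform on the unit sphere of $E_k$. Given $\mathcal G_{k+1}$, the law of the restriction of $A_{k+1}$ to $E_k\cap v_k^\perp$ is invariant under right multiplication by orthogonal maps of that space.*

**Proof.** We prove by induction that, given $\mathcal G_k$, the pairs $(F_k,J_k)$ and $(F_k,J_kO)$ have the same law for every orthogonal map $O$ of $E_k$. This is clear for $k=0$.

If it holds for $k$, Steps 1 and 2 show that $(F_k,J_k,v_k)$ and $(F_k,J_kO,O^Tv_k)$ have the same conditional law. Thus $v_k$ is uniform. Also, given $\mathcal G_{k+1}$, the law of $(F_k,J_k,z_k,G_k|_{E_k})$ is unchanged when both matrices are multiplied by a map $O$ that fixes $v_k$. This gives the second assertion.

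If $O$ also fixes $e_k$, it leaves (9) unchanged and acts on $J_{k+1}$ by right multiplication. This completes the induction. □

We can now show that the iterates are feasible.

**Lemma 3.3.** *If $c_0$ is small enough in terms of $\delta$, it is likely that $\sum_{k<T}|h_k|\le1/2$.*

**Proof.** Condition on $\mathcal G_k$ and write $v_k=g/\|g\|$, with $g$ standard Gaussian in $E_k$. It is likely that $\|g\|\ge\sqrt n/2$.

Let $t=\delta^2\ell_k\ge\delta^2\kappa$. By (G1), the set $\{u\in E_k:|u|\le\chi(t)\}$ has Gaussian measure at least $e^{-t}$. By (G2), with probability at least $1-e^{-t}$ it contains a point $u$ with $\|u-g\|\le\sqrt{8t}$. Then $p=\sigma_ku/\|g\|$ is feasible for (6), and
$$|p|\le a_k:=2\sigma_k\chi(\delta^2\ell_k)/\sqrt n.$$

It follows that $|h_k|\le2(a_k+1/n)$ when (6) is used. In the other iterations (4) gives $|h_k|\le a_k+n\rho_k$. There $\ell_k\le2\kappa$ and $\sqrt{\theta_k}<\kappa/n$, so the terms $n\rho_k$ add up to at most $C\kappa^{3/2}/\sqrt n$.

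Put $u_k=\delta^2n\theta_k$. By (5) and the monotonicity of $\chi$,
$$a_k\le\frac{2\sqrt{2W}}{\delta n}\sqrt{u_k}\,\chi(u_k)\le\frac{\sqrt{2W}}{\delta(1-\sqrt q)\,n}\int_{u_{k+1}}^{u_k}\frac{\chi(t)}{\sqrt t}\,dt.$$
Hence $\sum_ka_k\le CS(\Omega)/(\delta n)$, which is at most $1/8$ for small $c_0$. □

To study the residual we need the effective nullity $D(A,\lambda)=\lambda\operatorname{tr}(A^TA+\lambda I)^{-1}$. For an $m\times p$ matrix,

$$D(A,\lambda)=p-m+\lambda\operatorname{tr}(AA^T+\lambda I)^{-1}. \tag{10}$$

Deleting a row raises $D$, and deleting a column lowers it, by an amount in $[0,1]$. If $a$ is the $i$-th row of $A$ and $B$ consists of the other rows, the Schur complement formula gives

$$\lambda\big[(AA^T+\lambda I)^{-1}\big]_{ii}=\frac1{1+a^T(B^TB+\lambda I)^{-1}a}. \tag{11}$$

Write $D_k=D(J_k,\lambda_k)$. By (10), we always have $D_k\ge\kappa/2$.

**Lemma 3.4.** *It is likely that $\ell_k/10\le D_k\le46\,\ell_k$ for all $k\le T$.*

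**Proof.** Let $A=A_k/\sqrt{w_k}$, $\eta=1000\,\theta_k\ell_k$ and $D=D(A,\eta)=D(A_k,\lambda_k)$. Note that $D\ge\kappa$.

Apply (11) to $(A,\eta)$. For each row, the trace of $(B^TB+\eta I)^{-1}$ lies in $[D/\eta,2D/\eta]$. By (G3), it is likely that all the corresponding quadratic forms lie in $[D/(2\eta),4D/\eta]$. Then (10) gives
$$\frac m{1+4D/\eta}\le D\le\kappa+\frac{2m\eta}D.$$
The upper bound implies $D\le\kappa+\sqrt{2n\eta}\le46\ell_k$. The lower bound implies $D\ge\min\{m/2,\sqrt{m\eta/8}\}\ge n\theta_k/4$, so that $D\ge\ell_k/5$.

Since $E_k$ has codimension at most $\kappa/2\le D/2$, we have $D/2\le D_k\le D$. □

The following lemma is the central estimate. The change in the Jacobian helps to reduce the old residual, and this gain exceeds the loss caused by the new linearization error. The difference pays for Step 3.

**Lemma 3.5.** *Let $r_k=F_k+\sigma_kJ_kv_k$. If $\delta$ is small enough, it is likely that*

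$$\|r_k\|^2\le\lambda_k\sigma_k^2\quad(k<T),\qquad \|F_k\|\le C_1\sigma_k\sqrt{\ell_k}\quad(k\le T), \tag{12}$$

*where $C_1$ is an absolute constant.*

**Proof.** The constants in the inequalities below do not depend on $\delta$. For $k=0$, (G4) gives $\|F_0\|\le2\sqrt n$ and $\|r_0\|\le6\sigma_0\sqrt n$, which imply (12).

Assume (12) at some $k<T$, and omit the index $k$ where no confusion arises. By (9),
$$F_{k+1}=r+J(h-\sigma v)+\nu z.$$
By the first bound in (12), (8) and (G4), each term has norm at most $C\sigma\sqrt\ell$, with $C$ independent of $C_1$. This proves the second bound at $k+1$.

Define
$$\langle a,b\rangle_+=a^T(J_{k+1}J_{k+1}^T+\lambda_{k+1}I)^{-1}b,$$
and let $\|\cdot\|_+$ be the associated norm. The vector computed in Step 1 satisfies
$$\|y_{k+1}\|^2+\|F_{k+1}+J_{k+1}y_{k+1}\|^2/\lambda_{k+1}=\|F_{k+1}\|_+^2.$$
By (5) and Step 2, the first bound at $k+1$ will therefore follow from

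$$\|F_{k+1}\|_+\le\sqrt q\,\sigma. \tag{13}$$

Since $Je=A_{k+1}e-\mu Ge$, we can write

$$F_{k+1}=(r+\nu z)+\beta A_{k+1}e-\beta\mu Ge-(\sigma-\alpha)Jv. \tag{14}$$

Put $\tau=D_{k+1}/\lambda_{k+1}$. By Lemma 3.4,
$$s:=\mu^2\tau=\frac{D_{k+1}}{1000\,q(1+\theta_k)\ell_{k+1}}\in\Big[\frac1{20000},\frac1{10}\Big].$$
We bound the four terms of (14). Each bound holds on a likely event.

*First term.* Condition on the history, and rotate the rows so that $r$ is parallel to the first coordinate vector. The first row of $J_{k+1}$ is a fixed vector plus $\mu g$, where $g$ is independent of the other rows $B$. The trace of $(B^TB+\lambda_{k+1}I)^{-1}$ is at least $\tau$. By (G1) and (G3), the quadratic form in (11) is at least $0.9s$. Hence
$$\|r\|_+^2\le\frac{\|r\|^2}{\lambda_{k+1}(1+0.9s)}\le q^{-2}(1-0.8s)\,\sigma^2.$$

The vector $z$ is independent of $(r,J_{k+1})$. By (10) and (G3), $\|z\|_+^2\le1.1\tau$, and (8) gives $\|\nu z\|_+^2\le0.55s\sigma^2$. Therefore
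$$\|r\|_+^2+\|\nu z\|_+^2\le q^{-2}(1-s/4)\,\sigma^2\le q^3\sigma^2.$$
Given $(r,J_{k+1})$, the cross term $\langle r,\nu z\rangle_+$ is a centered normal variable with variance at most $\nu^2\|r\|^2/\lambda_{k+1}^2\le\sigma^4/\kappa$. So it is likely to be at most $(q^2-q^3)\sigma^2/2$. We obtain

$$\|r+\nu z\|_+\le q\sigma. \tag{15}$$

*Second term.* Let $\tilde A$ be the restriction of $A_{k+1}$ to $E_k\cap v^\perp$, and put $Q=\lambda_{k+1}(\tilde A^T\tilde A+\lambda_{k+1}I)^{-1}$. Then $\|Q\|\le1$ and $\operatorname{tr}Q\ge D_{k+1}$. Applying (11) to $\tilde A^T$ gives
$$1+\|A_{k+1}e\|_+^2=\frac1{e^TQe}.$$
By Lemma 3.2, the pair $(\operatorname{tr}Q,\ e^TQe)$ has the law of $(\operatorname{tr}Q,\ g^TQg/\|g\|^2)$, where $g$ is an independent standard Gaussian vector in $E_k\cap v^\perp$. By (G3) and (G4), $e^TQe\ge D_{k+1}/(5n)$. Hence $\|A_{k+1}e\|_+^2\le Cn/\ell$. Since $\beta^2\le4\rho^2$, the second term has norm at most $C\delta\sigma$.

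*Third term.* The vector $Ge$ is standard Gaussian and independent of $J_{k+1}$. By (G3), $\|\mu Ge\|_+^2\le1.1s\le1$. The third term thus has norm at most $2\rho\le C\delta\sigma$.

*Fourth term.* It vanishes if $\sqrt\theta<\kappa/n$. Otherwise $\ell/n\le2\sqrt\theta$, and
$$0\le\sigma-\alpha=\frac{\|h-\sigma v\|^2}{2\sigma}\le144\,\delta^2\sigma\sqrt\theta.$$
By (12), $\|Jv\|=\|r-F_k\|/\sigma\le C\sqrt\ell$. Since $\lambda_{k+1}\ge\theta\ell$, the fourth term has norm at most $C\delta^2\sigma$.

Together with (15), these bounds give $\|F_{k+1}\|_+\le(q+C\delta)\sigma$. We fix $\delta$ so that $q+C\delta\le\sqrt q$, which proves (13). □

The next lemma justifies the test (7). It holds for every $m\le n$.

**Lemma 3.6.** *With probability at least $1-Cn^{-3/2}$, we have $\|F'\|,\|F''\|\le n^2$ on the ball $\|x\|\le\Delta+1$. In that case, every $x$ that satisfies $\|x\|\le\Delta$ and (7) is an approximate zero in $\Omega$.*

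**Proof.** We can write $F(x)=\sum_j\sqrt{\xi_j}\,\Gamma_j[x,\dots,x]$, with standard Gaussian tensors $\Gamma_j$ of order $j+1$. The usual net argument gives $\mathbb E\|\Gamma_j\|\le C(j+1)\sqrt n$. Since $\xi_j\le1/j!$, the suprema of $\|F'\|$ and $\|F''\|$ on the ball have expectation at most $C\sqrt n$. Markov's inequality gives the first assertion.

Within distance $n^{-15}$ of $x$ we then have $\sigma_{\min}(F')\ge n^{-12}/2$. Let $\varepsilon_i$ be $2n^{26}$ times the residual norm at the $i$-th Gauss–Newton iterate. While the iterates remain in this neighborhood, the $i$-th step has length at most $n^{-14}\varepsilon_i$, and Taylor's formula gives $\varepsilon_{i+1}\le\varepsilon_i^2$.

Since $\varepsilon_0\le4n^{-4}$, the steps have total length at most $8n^{-18}$, and the iterates converge at the required rate. By (4), they stay in $\Omega$. □

We shall use the following observation twice. Let $Y$ be a subspace and $0<a,b\le L$. Suppose that $\|B_1u\|\ge a\operatorname{dist}(u,Y)$ for all $u$, that $\|B_2u\|\ge b\|u\|$ on $Y$, and that $\|B_2\|\le L$. Then

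$$\max\{\|B_1u\|,\|B_2u\|\}\ge\frac{ab}{4L}\|u\|\quad\text{for all }u. \tag{16}$$

To see this, use $B_1$ if $\operatorname{dist}(u,Y)\ge b\|u\|/(4L)$, and $B_2$ otherwise.

**Theorem 3.7.** *There are absolute constants $c_0,C_0,n_0$ with the following property. Let $n\ge n_0$ and $m\le n-\lceil C_0\log n\rceil$, and assume (2) and (3). With probability at least $1-1/n$, all iterates of Algorithm 2.1 lie in $\Omega$, and its output is an approximate zero in $\Omega$. On the same event, in the normalization of Section 2,*

$$|x_T|\le\tfrac12,\qquad\|F(x_T)\|\le n^{-30},\qquad\sigma_{\min}(F'(x_T))\ge n^{-8}. \tag{17}$$

**Proof.** The bounds (17) persist when equations are removed, so we may assume $m=n-\kappa$. Choose $C_0$ so large that the likely events above fail with total probability at most $n^{-2}$. Lemma 3.3 gives feasibility and the first bound. The second follows from (12), since $\theta_T\le n^{-62}$.

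By (G5), $\sigma_{\min}(A_T|_{E_0})\ge n^{-3}$ with probability at least $1-n^{-3/2}$. The space $E_T$ has codimension $2T$ in $E_0$. By interlacing, $J_T$ then has at most $2T$ singular values below $n^{-3}$.

Let $Y\subset\mathbb R^m$ be spanned by the left singular vectors for its $2T$ smallest singular values. By Lemma 3.1, $Y$ is independent of $\Gamma=A_T|_U=F'(x_T)|_U$. By (G5), $\|\Gamma^Tu\|\ge n^{-2}\|u\|$ on $Y$ with probability at least $1-(2T)^{3/2}n^{-2}$.

On the event of Lemma 3.6 we apply (16) with $B_1=J_T^T$, $B_2=\Gamma^T$ and $L=n^2$. This gives the third bound in (17). Lemma 3.6 completes the proof. □

For square systems we must show that some of the outputs also nearly satisfy the last $\kappa$ equations. For this purpose we split the law of the output into weakly correlated pieces. The following lemma is an elementary version of a known principle; see [6].

**Lemma 3.8.** *Let $\pi$ be a measure of mass in $[1/2,1]$ on the ball $\|x\|\le\Delta$, which gives mass at most $e^{-cn}$ to every ball of radius $1/8$. There are finitely many disjoint sets, of total mass at least $1/8$, each with the following property.*

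*There is a line through the origin such that the component $x^\perp$ orthogonal to it satisfies $\|x^\perp\|\ge1/10$ on the set. Moreover, two independent points drawn from $\pi$ conditioned on the set satisfy*

$$-\Delta n^{-1/8}\le\langle x^\perp,x'^\perp\rangle\le\Delta n^{-1/8} \tag{18}$$

*except with probability at most $C\exp(-n^{1/4})$.*

**Proof.** Let $\pi'$ be a restriction of $\pi$ of mass at least $1/4$. Choose a closed ball $B=B(y,s)$ for which $\log\pi'(B)-\sqrt n\,s^2$ is within $1$ of its supremum. Comparison with $B(0,\Delta)$ gives
$$\pi'(B)\ge\exp(-3-\Delta^2\sqrt n).$$

Let $\varepsilon=n^{-1/8}$ and let $a$ be a unit vector. The cap $\{x\in B:\langle x-y,a\rangle\ge\varepsilon\}$ is either empty or contained in $B(y+\varepsilon a,\sqrt{s^2-\varepsilon^2})$. By the choice of $B$, its mass is at most $\exp(1-n^{1/4})\,\pi'(B)$.

Take a line through $0$ and $y$. The two caps in the directions of this line and the ball $B(y,1/8)$ carry a vanishing fraction of $\pi'(B)$. Hence $\{x\in B:\|x^\perp\|\ge1/10\}$ carries at least half of it. We keep this set, intersected with the set to which $\pi$ was restricted. Since $\langle x^\perp,x'^\perp\rangle=\langle x^\perp,x'-y\rangle$, the bound on caps also gives (18).

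Start with $\pi'=\pi$, remove $B$, and repeat until less than $1/4$ of mass remains. The lower bound on $\pi'(B)$ makes the process finite. □

**Theorem 3.9.** *Let $n\ge n_0$ and $m\le n$, and assume (2) and (3). With probability at least $1-n^{-1/10}$, Algorithm 2.2 returns an approximate zero in $\Omega$. In particular, (1) has a solution with at least this probability.*

**Proof.** We may assume $m=n$. Given $f$, let $\pi$ be the law of the output of Algorithm 2.1, restricted to the points that satisfy (17) for $f$. By Theorem 3.7, $\pi$ has mass at least $1/2$ with probability at least $1-2/n$. Fix such an $f$. Recall that $\varphi$ is independent of it.

Every output satisfies $\langle x,v_0\rangle=\alpha_0\ge\sigma_0/2\ge1/4$. Thus $x\in B(y,1/8)$ implies $\langle y,v_0\rangle\ge1/8$ and $\|y\|\le\Delta+1$. Since $v_0$ is uniform and independent of $f$, this has probability at most $e^{-cn}$. So Lemma 3.8 applies.

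Fix one of its sets. Let $\bar\pi$ be the normalized restriction of $\pi$ to it, and let the unit vector $u$ span the corresponding line. Write $x=au+x^\perp$.

The supremum of $\|\varphi(au)\|$ over $-\Delta\le a\le\Delta$ is a $C$-Lipschitz function of standard Gaussian variables, with mean at most $C\sqrt\kappa$. It is therefore at most $\kappa$, except with probability $e^{-c\kappa^2}$. We condition on the restriction of $\varphi$ to the line, and assume this bound.

The components of $\varphi(x)-\varphi(au)$ are then independent and centered Gaussian, with covariance
$$\xi(aa'+\langle x^\perp,x'^\perp\rangle)-\xi(aa').$$
Their variances lie in $[1/100,C]$. Hence the event $\mathcal A_x=\{\|\varphi(x)\|\le n^{-30}\}$ has conditional probability
$$P(x)\ge P_0:=\exp(-C\log^2n).$$

Define
$$Z=\int\frac{\mathbf 1_{\mathcal A_x}}{P(x)}\,d\bar\pi(x),$$
so that $\mathbb EZ=1$. For a pair satisfying (18), corresponding components of $\varphi(x)$ and $\varphi(x')$ have correlation $\gamma=O(n^{-1/8})$. On $\mathcal A_x\cap\mathcal A_{x'}$, the standardized values $\zeta,\zeta'\in\mathbb R^\kappa$ have norm at most $C\kappa$. There, the ratio of their joint density to the product of their densities is at most
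$$(1-\gamma^2)^{-\kappa/2}\exp\frac{\gamma\langle\zeta,\zeta'\rangle}{1-\gamma^2}\le1+C\kappa^2n^{-1/8}.$$
The other pairs contribute at most $C\exp(-n^{1/4})/P_0$ to $\mathbb EZ^2$. Consequently,

$$\operatorname{Var}Z\le C\kappa^2n^{-1/8}. \tag{19}$$

We now exclude nearly singular points. For each component of $\varphi$, we claim that the value and gradient at $x$ have conditional covariance $\succeq cI$.

The derivatives orthogonal to $u$ and $x^\perp$ have variance at least $1$. They are independent of each other and of the restriction of $\varphi$ to the plane spanned by $u$ and $x^\perp$. In that plane, use orthonormal coordinates $(a,b)$, so that $b=\|x^\perp\|$ at $x$. The coefficients of the monomials $b$, $ab$ and $b^2$ have variances at least $1/4$, and are independent of the other coefficients and of the conditioning. They contribute to the value and the two partial derivatives through the matrix
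$$\begin{pmatrix}b&ab&b^2\\0&b&0\\1&a&2b\end{pmatrix}.$$
This matrix has bounded entries and determinant $b^3\ge10^{-3}$, which proves the claim.

Given also $\varphi(x)$, the rows of $\varphi'(x)$ are thus independent with covariance $\succeq cI$. The kernel of $f'(x)$ has dimension $\kappa$. By (G5), the event
$$\mathcal B_x=\{\sigma_{\min}(\varphi'(x)|_{\ker f'(x)})<1/n\}$$
has probability at most $C\kappa^{3/2}/n$ given $\mathcal A_x$.

Define $Z'$ like $Z$, with $\mathcal A_x\cap\mathcal B_x$ in the indicator. Then $\mathbb EZ'\le C\kappa^{3/2}/n$. By (19), Chebyshev's inequality and Markov's inequality, $Z-Z'\ge1/2$ with probability at least $1-n^{-1/9}$. In that case, the points at which $\mathcal A_x$ holds and $\mathcal B_x$ fails have $\bar\pi$-measure at least $P_0/2$.

Apply Markov's inequality to the total mass of the sets for which this conclusion fails. With probability at least $1-2n^{-1/9}$, the points just described have $\pi$-measure at least $P_0/32$. On the event of Lemma 3.6 they satisfy (7), by (16) with $B_1=f'(x)$, $B_2=\varphi'(x)$ and $Y=\ker f'(x)$.

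One of $\lceil32n/P_0\rceil=n^{O(\log n)}$ independent runs produces such a point, except with probability $e^{-n}$. By Lemma 3.6, any point returned is an approximate zero in $\Omega$. Adding the failure probabilities proves the theorem. □

## 4 Application to Polyhedra and Complementarity Problems

We return to the scaling (2). For polyhedra, condition (3) can be checked from the distances to the facets. Put $\phi(j)=\sqrt{n\log(1+j/n)}$.

**Theorem 4.1.** *Let $\Omega=\{x:\langle a_j,x\rangle\le b_j,\ j=1,\dots,M\}$, where $\|a_j\|=1$ and $0<b_1\le\dots\le b_M$. Then*

$$S(\Omega)\le C\sum_{j=1}^M\frac{\phi(j)-\phi(j-1)}{b_j}. \tag{20}$$

*In particular, (3) holds if $b_1\ge C\sqrt{\log(1+M/n)/(nd)}$.*

**Proof.** Let $\zeta$ be a standard normal variable. Define
$$\psi(u)=C_2\min\{u,\sqrt{\log(1+u)}\},\qquad \Psi(u)=-\log\mathbb P\big(\zeta^2\le\psi(u)^2\big).$$
The function $\Psi$ is decreasing, and it is integrable on $(0,\infty)$ if $C_2\ge2$. By dominated convergence, we can fix $C_2$ so that its integral is at most $1$. Then $\sum_{j\ge1}\Psi(j/t)\le t$.

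Šidák's inequality [16] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So, with probability at least $e^{-t}$, we have $\langle a_j,g\rangle^2\le\psi(j/t)^2$ for all $j$. Setting $1/b_{M+1}=0$, we obtain
$$\chi(t)\le\max_j\frac{\psi(j/t)}{b_j}\le\sum_{j=1}^M\Big(\frac1{b_j}-\frac1{b_{j+1}}\Big)\psi(j/t).$$

Moreover, $\int_0^n\psi(j/t)\,t^{-1/2}dt\le C\phi(j)$. For $j\le n$, substitute $t=j\tau$ and integrate over $(0,\infty)$. For $j>n$, substitute $t=n\tau$ and use
$$\log(1+j/(n\tau))\le\log(1+j/n)+\log(1/\tau).$$
Summation by parts gives (20). □

**Remark.** Since $\phi(j)\le\sqrt j$, (20) also allows $j$ of the facets to be as close to the origin as $C\sqrt j/(n\sqrt d)$.

For cubes, the resulting bound is optimal up to a constant. Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates.

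**Theorem 4.2.** *Assume (2) and $m=n$. With probability tending to one as $n\to\infty$, Algorithm 2.2, applied to a cube, approximates a zero $x_*$ with*
$$\|x_*\|_\infty\le C/\sqrt{nd},$$
*while every real zero satisfies $\|x\|_1\ge e^{-1}\sqrt{n/d}$. In that case, for every symmetric norm, the norm of $x_*$ is at most $eC$ times the least norm of a real zero.*

**Proof.** The first assertion follows from Theorems 3.9 and 4.1 with $M=2n$.

The expected density of real zeros is [5, 15]
$$d^{n/2}\,\pi^{-(n+1)/2}\,\Gamma\Big(\frac{n+1}2\Big)(1+\|x\|^2)^{-(n+1)/2}\le\Big(\frac{nd}{2\pi}\Big)^{n/2}.$$
The $\ell_1$ ball of radius $e^{-1}\sqrt{n/d}$ has volume at most $(2/\sqrt{nd})^n$. So it contains a zero with probability at most $(2/\pi)^{n/2}$.

Finally, a symmetric norm $\mathcal N$ scaled so that $\mathcal N(1,\dots,1)=1$ satisfies $\|x\|_1/n\le\mathcal N(x)\le\|x\|_\infty$. □

A vector of length $d^{-1/2}$ with a uniformly distributed direction has maximum norm of order $\sqrt{\log n/(nd)}$. Step 3 removes this logarithm. This is why the degree in the next theorem need not grow with $n$.

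**Theorem 4.3.** *There is an absolute constant $d_0$ with the following property. Assume (2), $d\ge d_0$, $n\ge n_0$ and $m\le n$. With probability at least $1-n^{-1/10}$, the system has a zero with positive coordinates, all within $C/\sqrt d$ of $1$. After a projective change of variables, it is approximated by Algorithm 2.2, or by Algorithm 2.1 if $m\le n-\kappa$.*

*On the other hand, if $m=n$ and $d\le3$, the probability that a positive zero exists tends to zero.*

**Proof.** The homogenization of $F$, in variables $X=(X_0,\dots,X_n)$, has covariance $\langle X,Y\rangle^d$. Let $\bar X=(1,\dots,1)/\sqrt{n+1}$. As a function of $u\in\bar X^\perp$, its value at $\bar X+u$ again satisfies (2).

Consider the polyhedron
$$\{u\in\bar X^\perp:\ \|u\|_\infty\le\varepsilon/\sqrt{n+1}\},\qquad \varepsilon=C/\sqrt d.$$
It is defined by $2n+2$ inequalities, whose hyperplanes lie at distance at least $\varepsilon/\sqrt{n+1}$ from the origin. By Theorem 4.1, it satisfies (3) for a suitable $C$.

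Choose $d_0$ so that $\varepsilon\le1/2$. Theorems 3.7 and 3.9 give a zero $X=\bar X+u$ with $u$ in this polyhedron. The ratios $X_i/X_0$ are positive, lie within $4\varepsilon$ of $1$, and form a zero of $F$.

By sign symmetry, a square system has $2^{-n}d^{n/2}$ positive zeros on average. This tends to zero when $d\le3$. □

We finish with the problem that motivated [2]:

$$P(y,z)=0,\qquad y,z\ge0,\qquad y^Tz=0, \tag{21}$$

where $P:\mathbb R^{2n}\to\mathbb R^n$. The horizontal problem of [2] has $P(y,z)=G(y)+H(z)$.

**Corollary 4.4.** *Let $d\ge d_0$ and $n\ge n_0$. In each of the following cases, with probability at least $1-n^{-1/10}$, a strictly complementary solution of (21) exists and is approximated by Algorithm 2.2.*

*(i) $P$ is a Kostlan system of degree $d$. Here the set $I=\{i:y_i>0\}$ may be prescribed in advance.*

*(ii) $P(y,z)=G(y)+H(z)$, where $G$ is a Kostlan system of degree $d$ and $H(0)=0$.*

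**Proof.** In case (i), set $z_i=0$ for $i\in I$ and $y_i=0$ for $i\notin I$. In case (ii), set $z=0$. In both cases a square Kostlan system remains, and Theorem 4.3 applies. □

## 5 Implementation

We count real arithmetic operations, comparisons, radicals and Gaussian draws at unit cost. The input has $N=m\binom{n+d}d$ coefficients. We assume an oracle that returns $|x|$ and a subgradient of $|\cdot|$ at $x$. For the polyhedra of Theorem 4.1, one call takes $O(nM)$ operations. The algorithms do not need to know $\chi$.

An iteration requires one evaluation of $F$ and $F'$, linear algebra in dimension $n$, and an approximate solution of (6). By (4), the objective of (6) is $n$-Lipschitz. Its feasible set is a Euclidean ball of bounded radius in $E_k$. Therefore $O(n^4)$ projected subgradient steps, started at the center, give the required accuracy.

Hence Algorithm 2.1 runs in time $N^{O(1)}$ and uses $O(\log n)$ Jacobians, uniformly in $d$. Algorithm 2.2 runs in time $N^{O(1)}n^{O(\log n)}$. If $d\ge\log n$, then $N\ge n^{c\log n}$, and this time is polynomial in $N$.

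The constants were chosen to shorten the proofs and are far from practical. No numerical experiments are reported.

## 6 Conclusions

For Kostlan systems and convex sets satisfying (3), a Newton-type method with feasible iterates reaches a zero of the system with high probability. This holds even for sets that contain an exponentially small share of the zeros. The result supports the expectation of Andreani and Martínez that the structure of a system can be used to avoid nonglobal minimizers. It concerns the method defined here, and says nothing about their algorithm on the same problems.

The analysis has three limitations. For square systems of fixed degree, our time bound is quasi-polynomial. Condition (3) is sharp up to a constant for cubes, but we do not claim that it is necessary for general convex sets. Finally, we have not determined the least degree at which positive zeros appear, or whether they can be found efficiently as soon as they exist.
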